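\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{assumption}{Assumption (A)}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\loc}{\mathrm{loc}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\begin{document}

\title[Critical NLS: uniform global stabilization]{Uniform global stabilization of the quintic defocusing Schr\"odinger equation in $\R^3$ under a convexity condition}
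\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the energy-critical equation $i\partial_tu+\Delta u-u-|u|^4u=g$ in $\R^3$, with the feedback $g=a(1-\Delta)^{-1}a\partial_tu$ or $g=-ia^2u$. For the first feedback, acting outside a ball, exponential decay of the energy was known for data bounded in $H^1$ and small in $H^{-1}$. For both feedbacks we prove exponential decay for all data in $H^1$, with constants independent of the data. We assume that $a$ is bounded and Lipschitz, and that some function with bounded derivatives is uniformly convex where $a$ is small. This covers damping outside a ball and damping on thin periodic walls. When $a$ is smooth and bounded with all its derivatives, we also show that such a uniform estimate requires the geometric control condition, whereas for the first feedback exponential decay on bounded sets of data is equivalent to the observability of the free Schr\"odinger equation.
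\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Addressed issue}
We consider the forced quintic Schr\"odinger equation
\begin{equation}\label{nls}
i\partial_tu+\Delta u-u-|u|^4u=g\quad\text{in }[0,\infty)\times\R^3,\qquad u(0)=u_0\in H^1(\R^3).
\end{equation}
It is critical for the energy
\[
E(u)=\int_{\R^3}\Big(\frac12|\nabla u|^2+\frac12|u|^2+\frac16|u|^6\Big)dx,
\]
which is conserved when $g=0$. Given a real function $a\in W^{1,\infty}(\R^3)$, we close the loop with one of the feedback laws
\begin{align}
g&=a(1-\Delta)^{-1}a\,\partial_tu,\label{fb1}\\
g&=-ia^2u.\label{fb2}
\end{align}
In both cases every $u_0\in H^1$ generates a unique global solution (Proposition \ref{gwp}). Our question is the following.

\medskip
\noindent\textbf{Global stabilization problem:} For which $a$ are there $C,\gamma>0$ such that
\begin{equation}\label{decay}
E(u(t))\le Ce^{-\gamma t}E(u_0),\qquad t\ge0,
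\end{equation}
for every $u_0\in H^1(\R^3)$? What changes if the constants may depend on a bound for $\|u_0\|_{H^1}$?

\subsection{Literature review}
The closest work is that of Braz e Silva, Capistrano-Filho, Carvalho and Dos Santos Ferreira \cite{BCCD}. They take the feedback \eqref{fb1} with
\begin{equation}\label{ext}
a\in C^\infty(\R^3;[0,1]),\qquad a=0\text{ for }|x|\le R_0,\qquad a=1\text{ for }|x|\ge R_0+1.
\end{equation}
Their main theorem states that, given $\lambda_0$, there are $C,\gamma,\delta>0$ such that \eqref{decay} holds when $\|u_0\|_{H^1}\le\lambda_0$ and $\|u_0\|_{H^{-1}}\le\delta$. The proof uses profile decompositions, following Laurent's treatment of the critical Klein--Gordon equation \cite{LaurentKG}. Global stabilization, global controllability and the damping $ia(x)u$ are left open in \cite[Remark 1]{BCCD}. Controllability of the critical equation for small data is proved in \cite{BCCD2} on $\R^3$ and in \cite{CRZ} on exterior domains.

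The feedback \eqref{fb1} comes from Dehman, G\'erard and Lebeau \cite{DGL}. For subcritical equations on certain compact manifolds, it gives exponential decay on bounded sets of data under geometric control \cite{DGL,Laurent3,Loyola}.

Constants independent of the data are known for subcritical equations with damping of type \eqref{fb2}. Ning \cite{Ning} obtained them by Morawetz multipliers, for a damping active near infinity; see also \cite{LS} for uniform energy bounds. Le Balc'h and Martin \cite{LBM} obtained them for the cubic equation on tori, under a geometric assumption, through a Carleman estimate that keeps the defocusing term in the conjugated operator. They also deduced a bound on the control time. For Klein--Gordon equations damped near infinity, Aloui, Ibrahim and Nakanishi \cite{AIN} proved uniform decay for defocusing nonlinearities of arbitrary growth.

The linear Schr\"odinger equation does not need geometric control: T\"aufer \cite{Taufer} proved that it is observable from every nonempty periodic open subset of $\R^d$.

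\subsection{Main results and heuristics}
We use a convexity hypothesis of the kind familiar from multiplier and Carleman methods.

\begin{assumption}
There are $\eta>0$ and a real function $\phi\in C^4(\R^3)$, with bounded derivatives of orders $1$ to $4$, such that $\nabla^2\phi(x)\ge I$ whenever $|a(x)|<\eta$.
\end{assumption}

\begin{theorem}\label{main}
Let $a\in W^{1,\infty}(\R^3;\R)$ satisfy Assumption (A). There are $C,\gamma>0$, depending only on $a$, such that for every $u_0\in H^1(\R^3)$ the solution of \eqref{nls} with feedback \eqref{fb1} or \eqref{fb2} satisfies \eqref{decay}.
\end{theorem}

The functions \eqref{ext} satisfy (A). Thus both restrictions on the data in \cite{BCCD} are removed, and the constants no longer depend on $\lambda_0$.

We say that $a$ satisfies the \emph{geometric control condition} if there are $L,\eta>0$ such that every segment of length $L$ meets $\{|a|\ge\eta\}$. Let $C_b^\infty$ be the class of real smooth functions on $\R^3$ that are bounded together with all their derivatives. In contrast with the linear theory, geometric control is necessary for a uniform estimate.

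\begin{theorem}\label{nec}
Suppose that $a\in C_b^\infty$ does not satisfy the geometric control condition. Then, for either feedback and every $T>0$,
\[
\sup_{u_0\in H^1\setminus\{0\}}\frac{E(u(T))}{E(u_0)}\ge1 .
\]
In particular, \eqref{decay} cannot hold with constants independent of $u_0$.
\end{theorem}

If $C$ may depend on the size of the data, as in \cite{BCCD}, we have a necessary and sufficient condition.

\begin{theorem}\label{semi}
Let $a\in C_b^\infty$ and consider the feedback \eqref{fb1}. The following are equivalent.
\begin{itemize}
\item[(i)] There are $T_0,C>0$ with $\|\psi\|_{L^2}^2\le C\int_0^{T_0}\|ae^{it\Delta}\psi\|_{L^2}^2dt$ for all $\psi\in L^2(\R^3)$.
\item[(ii)] There is $\gamma>0$ such that, for every $\lambda_0>0$, estimate \eqref{decay} holds with some $C=C(\lambda_0)$ whenever $\|u_0\|_{H^1}\le\lambda_0$.
\item[(iii)] There are $C,\gamma>0$ such that \eqref{decay} holds in a neighborhood of $0$ in $H^1$.
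\end{itemize}
\end{theorem}

\begin{corollary}\label{control}
Let $a\in W^{1,\infty}(\R^3;\R)$ satisfy (A). There is $C>0$ such that, for all $u_0,u_1\in H^1$ and all $T\ge C\log(2+E(u_0)+E(u_1))$, some control $g=ah$ with $h\in L^2(0,T;H^1)$ steers \eqref{nls} from $u(0)=u_0$ to $u(T)=u_1$.
\end{corollary}

We outline the main ideas. Along a sequence contradicting Theorem \ref{main} the energy may be unbounded, so neither Strichartz bounds nor profile decompositions are available. Instead we average in time and pass to the limit near well-chosen points of space. The limit is a stationary system for the mean of the solution and the second moments of its fluctuation, analogous to the Reynolds equations of fluid mechanics (see, e.g., \cite{BL}). The central step is a unique continuation theorem for this system. It uses the Morawetz weight of Lin and Strauss \cite{LinS} and, as in \cite{LBM}, the sign of the nonlinearity in an exponentially weighted estimate. The force that the fluctuation exerts on the mean is too singular to be estimated directly, and we control it through the antisymmetry of the Newtonian field. Limits of translated dampings are also used in \cite{JL}.

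For Theorem \ref{nec}, we build a wave that guides a much faster beam along an almost undamped segment. The beam carries nearly all the energy. The mechanism is known in optics as cross-phase modulation, and we justify it by multiphase geometric optics, in the spirit of \cite{CDS}.

\begin{remark}
Some comments on the hypotheses are in order.
\begin{itemize}
\item[i.] Assumption (A) holds if the connected components $\Omega_j$ of $\{|a|<2\eta\}$ have uniformly bounded diameters. Pick $x_j\in\Omega_j$ and mollify $\sum_j\frac12|x-x_j|^2\mathbf 1_{\Omega_j}$ at a scale $\rho$ with $2\rho\|\nabla a\|_{L^\infty}\le\eta$. If $|a(x)|<\eta$, then $B(x,2\rho)$ lies in a single $\Omega_j$, so the Hessian at $x$ is $I$. This covers \eqref{ext}, and also dampings supported in arbitrarily thin neighborhoods of the faces of a cubic lattice and equal to $1$ on these faces.
\item[ii.] The undamped region may be connected and unbounded. The Hessian of the function $3(x_1^2+x_2^2-x_1\cos x_3-x_2\sin x_3)$ is at least $\frac32(3-\sqrt5)I>I$ on the helix $(\cos s,\sin s,s)$. After a cutoff in $(x_1,x_2)$, this gives (A) when $\{|a|<\eta\}$ lies in a sufficiently thin tube around the helix.
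\item[iii.] Suppose instead that $a\in C_b^\infty$ vanishes on a straight line and equals $1$ outside a tube around it. Then $\{a=1\}$ contains a periodic open set, so Theorem \ref{semi}(i) holds by \cite{Taufer}. By Theorem \ref{nec}, $C(\lambda_0)$ must be unbounded.
\item[iv.] If $0\le b\in W^{2,\infty}$, then $\sqrt b\in W^{1,\infty}$. So \eqref{fb2} includes the damping $ib(x)u$ with $b$ as in \eqref{ext}.
\item[v.] We do not decide whether geometric control alone gives uniform constants. The constants of Theorem \ref{main} come from a compactness argument and are not explicit.
\end{itemize}
\end{remark}

\subsection{Structure of the work}
Section \ref{s2} proves unique continuation for the averaged system. Section \ref{s3} derives from it an observability inequality for \eqref{nls}, which yields Theorem \ref{main} in Section \ref{s4}. Theorem \ref{nec} is proved in Section \ref{s5}, and Theorem \ref{semi} and Corollary \ref{control} in Section \ref{s6}. Appendix \ref{app} treats the Cauchy problem for large data.

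\section{Unique continuation for the averaged system}\label{s2}

Throughout, $\Lambda=1-\Delta$, $f(u)=|u|^4u$, $\langle u,v\rangle=\re\int u\bar v\,dx$, $\|\cdot\|_p$ is the $L^p$ norm, and $\|u\|_{H^s}=\|\Lambda^{s/2}u\|_2$. For a real vector field $q\in W^{3,\infty}$, set
\[
A_qu=2q\cdot\nabla u+(\dv q)u,\qquad
Q_q(u)=2\int\nabla q:\re(\nabla u\otimes\nabla\bar u)-\frac12\int(\Delta\dv q)|u|^2 .
\]
Integration by parts gives
\begin{equation}\label{ibp}
\langle A_qu,-\Delta u\rangle=Q_q(u),\qquad\langle A_qu,u\rangle=0,\qquad\langle A_qu,f(u)\rangle=\frac23\int(\dv q)|u|^6 .
\end{equation}
The first identity holds for $u\in H^2$ and the others for $u\in H^1\cap L^{10}$. Local regularity suffices if $q$ has compact support.

\begin{definition}
An \emph{averaged state} consists of a number $\lambda\ge0$, complex functions $V\in H^1_\loc(\R^3)$ and $F\in L^{6/5}_\loc(\R^3)$, a real function $R\in H^1_\loc(\R^3)$, a Radon measure $p\ge0$, and a symmetric matrix of real Radon measures $K\ge\nabla R\otimes\nabla R\,dx$, such that
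\begin{gather}
\Lambda V+\lambda f(V)+F=0,\label{av1}\\
\mathcal T(q)+2\int\nabla q:dK+\frac23\int\dv q\,dp-\frac12\int(\Delta\dv q)R^2=0,\label{av2}\\
|F|\,dx\le\eps\,p+C_\eps(1+|V|^3)R^2\,dx\label{av3}
\end{gather}
for all $q\in C_c^\infty(\R^3;\R^3)$ and all $\eps>0$. Here $\mathcal T(q)=Q_q(V)+\frac23\lambda\int(\dv q)|V|^6$. We denote by $\Sigma$ the support of $R^2dx+\operatorname{tr}K+p$.
\end{definition}

Fix an averaged state. Note that $R$, $\nabla R$ and $F$ vanish almost everywhere outside $\Sigma$.

\subsection{Auxiliary results}

\begin{lemma}\label{mor}
For every ball $B$, we have $V\in L^\infty(B)$ and $\sup_{y\in B}\int_B|F(x)||x-y|^{-1}dx<\infty$.
\end{lemma}

\begin{proof}
Identity \eqref{av2} reads $\int\nabla q:dS=\frac12\int(\Delta\dv q)\sigma$, where $\sigma=|V|^2+R^2$ and
\[
S=2K+2\re(\nabla V\otimes\nabla\bar V)+\tfrac23(p+\lambda|V|^6)I\ge\tfrac23\,pI .
\]
Let $0\le\zeta\in C_c^\infty$ equal $1$ near $\overline B$. For $y\in B$ and $0<\delta\le1$, take $q=\zeta\nabla d$ with $d=(|x-y|^2+\delta^2)^{1/2}$. We have $\nabla^2d\ge0$, $\Delta d\ge2/d$ and $-\Delta^2d=15\delta^4d^{-7}$. The last function is $8\pi$ times an approximate identity centered at $y$. The terms containing derivatives of $\zeta$ are bounded uniformly in $y$ and $\delta$, so
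\[
\frac43\int_B\frac{dp}{d}+\frac{15}2\int_B\delta^4d^{-7}\sigma\,dx\le C.
\]
Let $\delta\to0$. We obtain $\sigma\le C$ at its Lebesgue points in $B$, and $\int_B|x-y|^{-1}dp(x)\le C$ for all $y\in B$. The bound on $F$ follows from \eqref{av3}.
\end{proof}

Formally $\mathcal T(q)=-\langle A_qV,F\rangle$, but $F\in L^{6/5}$ cannot be paired directly with $\nabla V\in L^2$. The next lemma replaces this formula.

\begin{lemma}\label{force}
Let $B$ be an open ball. There is $V_0\in C^1(B)$ such that, for all $q\in C_c^\infty(B;\R^3)$,
\[
\mathcal T(q)=-\langle 2q\cdot\nabla V_0+(\dv q)V,F\rangle-\frac1{4\pi}\iint_{B\times B}\frac{(q(x)-q(y))\cdot(x-y)}{|x-y|^3}\re\big(F(x)\bar F(y)\big)\,dx\,dy .
\]
\end{lemma}

\begin{proof}
Let $\Gamma(x)=-1/(4\pi|x|)$ and $V_0=V-\Gamma*(\mathbf 1_BF)$. By \eqref{av1} and Lemma \ref{mor}, $\Delta V_0=V+\lambda f(V)$ is bounded in $B$. Hence $V_0\in H^2_\loc(B)\cap C^1(B)$.

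Choose $F_j\in C_c^\infty(B)$ converging to $F$ in $L^{6/5}(B)$, and put $V_j=V_0+\Gamma*F_j$. Then $V_j\to V$ in $H^1_\loc(B)$, and \eqref{ibp} gives
\[
Q_q(V_j)=-\langle A_qV_j,V+\lambda f(V)\rangle-\langle2q\cdot\nabla V_0+(\dv q)V_j,F_j\rangle-2\langle q\cdot\nabla\Gamma*F_j,F_j\rangle .
\]
The first term on the right tends to $-\frac23\lambda\int(\dv q)|V|^6$. The second converges by the duality between $L^6$ and $L^{6/5}$. Since $\nabla\Gamma(x)=x/(4\pi|x|^3)$ is odd, symmetrizing in $(x,y)$ turns the third into the double integral of the statement, with $F_j$ in place of $F$. Its kernel is $O(|x-y|^{-1})$, so it converges by the Hardy--Littlewood--Sobolev inequality.
\end{proof}

\subsection{The support of the fluctuation}

\begin{proposition}\label{uc}
Let $x_0\in\R^3$. Suppose that there are $r>0$ and a unit vector $\nu$ such that $(x-x_0)\cdot\nu<0$ for all $x\in\Sigma$ with $0<|x-x_0|\le r$. Then $x_0\notin\Sigma$.
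\end{proposition}

\begin{proof}
We may assume $x_0=0$ and $r\le1$. Let $B=B(0,r)$ and $\Sigma'=\Sigma\cap\{r/2\le|x|\le r\}$. By compactness, there is $\delta\in(0,1)$ such that $x\cdot\nu'\le-\delta$ on $\Sigma'$ for all unit vectors $\nu'$ close to $\nu$. Fix such a vector and rotate so that $\nu'=e_1$.

Take $\chi\in C_c^\infty(B;[0,1])$ equal to $1$ on $B(0,r/2)$. For $\tau\ge1$, define
\[
\psi(s)=\frac\tau2(s+2)^2,\qquad\theta(s)=\int_{-1}^se^{2\psi},\qquad\kappa=e^{2\psi(-\delta)},\qquad q=\chi(x)\theta(x_1)e_1 .
\]
Below, $\psi$ and $\theta$ are evaluated at $x_1$, and constants do not depend on $\tau$. On $[-1,1]$ the function $\theta'$ is increasing and $0\le\theta\le2\theta'$. On $\Sigma'$ the derivatives of $\theta$ of order at most $3$ are $O(\tau^2\kappa)$. Near every other point of $\Sigma\cap B$ we have $\chi=1$. Thus \eqref{av2} gives
\begin{equation}\label{c1}
2\int_B\theta'dK_{11}+\frac23\int_B\theta'dp-\frac12\int_B\theta'''R^2\le|\mathcal T(q)|+C\tau^2\kappa .
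\end{equation}

\step{Step 1. Bound for $\mathcal T(q)$.}
On $B$ we have $|q|+|\dv q|\le C\theta'$. On $\Sigma\cap B$,
\[
q_1(x)=\theta(x_1)-(1-\chi(x))\,\theta(\min(x_1,-\delta)),
\]
and the last term has Lipschitz constant $O(\kappa)$ on $B$. Hence
\[
|q(x)-q(y)|\le\big(\theta'(x_1)+\theta'(y_1)+C\kappa\big)|x-y|,\qquad x,y\in\Sigma\cap B.
\]
Lemmas \ref{mor} and \ref{force}, followed by \eqref{av3} with $\eps$ small, yield
\begin{equation}\label{c2}
|\mathcal T(q)|\le C\int_B\theta'|F|+C\kappa\le\frac13\int_B\theta'dp+C\int_B\theta'R^2+C\kappa .
\end{equation}

\step{Step 2. Weighted estimate.}
Let $Y=e^\psi\chi R$. Since $\theta'''=(2\psi''+4\psi'^2)e^{2\psi}$ and $\psi''=\tau$,
\[
\int2\theta'|\partial_1(\chi R)|^2-\frac12\theta'''(\chi R)^2=\int2(\partial_1Y-\psi'Y)^2-(\psi''+2\psi'^2)Y^2=\int2(\partial_1Y)^2+\tau Y^2 .
\]
Replacing $\chi R$ by $R$ in the integral over $B$ on the left costs $O(\tau^2\kappa)$. The measure $\mu=2(K_{11}-(\partial_1R)^2dx)+\frac13p$ is nonnegative, and \eqref{c1} and \eqref{c2} become
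\[
\int_B\theta'd\mu+(\tau-C)\int_B\theta'\chi^2R^2\le C\tau^2\kappa .
\]
For $x_1>-\delta/2$ we have $\theta'\ge e^{\delta\tau}\kappa$. Letting $\tau\to\infty$ shows that $R$ and $\mu$ vanish near $0$. Hence so do $p$ and $K_{11}=K\nu'\cdot\nu'$. Apply this to three linearly independent vectors $\nu'$. Since $K\ge0$, we get $K=0$ near $0$, and so $0\notin\Sigma$.
\end{proof}

\section{Observability inequality}\label{s3}

Let $e(u)=|\nabla u|^2+|u|^2+|u|^6$, so that $2E(u)\le\int e(u)\le6E(u)$. Given $T>0$, we write $[h]=\frac1T\int_0^Th\,dt$ for the time average. The Strichartz spaces $\X$ and $\Z$ are defined in Appendix \ref{app}. To a solution $u\in\X([0,T])$ of \eqref{nls}, with $g\in L^2(0,T;H^1)$, we attach the function of $x$
\[
r=a^2\big([e(u)]-e([u])\big)+[|g|^2]+\frac1T\sum_{t\in\{0,T\}}\big(|\nabla u(t)|^2+|u(t)|^2\big).
\]
Its first term is nonnegative by Jensen's inequality, and sees only the fluctuation of $u$ in time.

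\begin{theorem}\label{obs}
Let $a\in W^{1,\infty}(\R^3;\R)$ satisfy (A). There is $C>0$ such that, for all $T\ge1$ and all $u,g$ as above,
\[
\int_{\R^3}[e(u)]\,dx\le C\int_{\R^3}r\,dx .
\]
\end{theorem}

\begin{proof}
Set $V=[u]$, $w=u-V$, $P=[|u|^6]-|V|^6$ and $F=[f(u)]-f(V)$. Since $[w]=0$, we have $[e(u)]-e(V)=[|\nabla w|^2+|w|^2]+P$, and Taylor's formula at $V$ gives
\begin{equation}\label{taylor}
P\ge c\,[|V|^4|w|^2+|w|^6],\qquad|F|\le C\,[|V|^3|w|^2+|w|^5].
\end{equation}
For the first inequality, note that the remainder is at least $6|w|^2\int_0^1(1-s)|V+sw|^4ds$, and use the equivalence of norms on affine functions of $s$. In particular $|V||F|\le CP$. Averaging \eqref{nls} gives
\begin{equation}\label{mean}
\Lambda V+f(V)+F=k:=\frac iT(u(T)-u(0))-[g],\qquad|k|^2\le Cr .
\end{equation}
The argument has four steps.

\step{Step 1. Weak observability estimate.}
Assumption (A) implies $\nabla^2\phi\ge(1-Ca^2)I$ everywhere. Average the momentum identity \eqref{momentum}, with $q=\nabla\phi$, over $[0,T]$. This gives
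\[
\int[e(u)]\le C\int\big(a^2e(V)+[|u|^2]+r\big)+C\big[\|u\|_{H^1}\|g\|_2\big].
\]
Pairing \eqref{mean} with $a^2V$ gives
\[
\int a^2e(V)\le C\int a^2P+C\|V\|_2\big(\|\nabla V\|_2+\|k\|_2\big).
\]
By Young's inequality, we conclude that
\begin{equation}\label{weak}
\int[e(u)]\le C\int r+C\int[|u|^2].
\end{equation}

\step{Step 2. Choice of the centers.}
Suppose that the theorem fails. Then there are $T_n\ge1$, $u_n$ and $g_n$ with $\int[e(u_n)]>n\int r_n$. For large $n$, \eqref{weak} gives $\int([e(u_n)]+nr_n)\le C\int[|u_n|^2]$. With a larger $C$, there is therefore $y_n\in\R^3$ such that
\begin{equation}\label{center}
\int e^{-|x-y_n|}\big([e(u_n)]+nr_n\big)dx<Cm_n^2,\qquad m_n^2:=\int_{B(y_n,1)}[|u_n|^2]\,dx .
\end{equation}
Otherwise, integrating the opposite inequality over all centers gives a contradiction. In particular $m_n>0$. H\"older's inequality and \eqref{center} give $m_n^6\le Cm_n^2$, so $\lambda_n=m_n^4$ is bounded.

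The function $v_n=u_n(\cdot,\cdot+y_n)/m_n$ solves $i\partial_tv_n-\Lambda v_n-\lambda_nf(v_n)=\tilde g_n$, where $\tilde g_n=g_n(\cdot,\cdot+y_n)/m_n$. Form $V_n,w_n,P_n,F_n$ from $v_n$ as above, and let $R_n=[|w_n|^2]^{1/2}$ and $a_n=a(\cdot+y_n)$. By \eqref{center},
\begin{equation}\label{b1}
\int e^{-|x|}\big[|\nabla v_n|^2+|v_n|^2+\lambda_n|v_n|^6\big]\le C,\qquad\int_{B(0,1)}(|V_n|^2+R_n^2)=1,
\end{equation}
and, in $L^1_\loc$,
\begin{equation}\label{b2}
a_n^2\big([|\nabla w_n|^2]+R_n^2+\lambda_nP_n\big)+[|\tilde g_n|^2]+\frac1{T_n}\sum_{t\in\{0,T_n\}}\big(|\nabla v_n(t)|^2+|v_n(t)|^2\big)\to0 .
\end{equation}
As in \eqref{mean}, it follows that
\begin{equation}\label{b3}
\Lambda V_n+\lambda_nf(V_n)+\lambda_nF_n\to0\quad\text{in }L^2_\loc .
\end{equation}
Finally, \eqref{taylor}, H\"older's inequality in time and $|w|^5\le\eps|w|^6+\eps^{-3}|w|^2$ give
\begin{align}
\lambda_n|F_n|&\le C|V_n|^3(\lambda_nP_n)^{1/3}+C(\lambda_nP_n)^{5/6},\label{b4}\\
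\lambda_n|F_n|&\le\eps\lambda_nP_n+C_\eps(1+|V_n|^3)R_n^2.\label{b5}
\end{align}

\step{Step 3. Passage to the limit.}
For $\xi\in\R^3$,
\begin{equation}\label{b6}
[|\xi\cdot\nabla v_n|^2]=|\xi\cdot\nabla V_n|^2+[|\xi\cdot\nabla w_n|^2]\ge|\xi\cdot\nabla V_n|^2+|\xi\cdot\nabla R_n|^2 .
\end{equation}
So $V_n$ and $R_n$ are bounded in $H^1_\loc$. By \eqref{b4}, $\lambda_nF_n$ is bounded in $L^{6/5}_\loc$. We extract a subsequence and, from now on, use the letters $V$ and $F$ for limits. We may assume that $\lambda_n\to\lambda$, that $\lambda_nF_n\rightharpoonup F$ in $L^{6/5}_\loc$, and that $(V_n,R_n)\to(V,R)$ weakly in $H^1_\loc$ and strongly in $L^s_\loc$ for $s<6$. We may also define $K$ and $p$ by the limits of Radon measures
\[
[\re(\nabla v_n\otimes\nabla\bar v_n)]\rightharpoonup\re(\nabla V\otimes\nabla\bar V)+K,\qquad\lambda_n[|v_n|^6]\rightharpoonup\lambda|V|^6+p .
\]

These objects form an averaged state. Indeed, weak lower semicontinuity and \eqref{b6} give $K\ge\nabla R\otimes\nabla R$. Lower semicontinuity also gives $0\le\limsup\int\zeta\lambda_nP_n\le\int\zeta\,dp$ for $0\le\zeta\in C_c$. Since $(1+|V_n|^3)R_n^2$ converges in $L^1_\loc$, \eqref{b5} implies \eqref{av3}. Equation \eqref{av1} is the limit of \eqref{b3}. Equation \eqref{av2} is the limit of the averaged momentum identity for $v_n$, whose boundary and forcing terms tend to zero by \eqref{b1} and \eqref{b2}.

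By the Arzel\`a--Ascoli theorem, we may further assume that $a_n\to a_*$ locally uniformly and $\phi(\cdot+y_n)-\phi(y_n)\to\phi_*$ in $C^2_\loc$. Then $\nabla\phi_*$ is bounded, and $\nabla^2\phi_*\ge I$ on $\{a_*=0\}$.

We claim that $\Sigma\subset\{a_*=0\}$. Let $\omega=\{a_*\ne0\}$. By \eqref{b2}, the functions $[|\nabla w_n|^2]$, $R_n^2$ and $\lambda_nP_n$ tend to zero in $L^1_\loc(\omega)$. By \eqref{b4}, $\lambda_nF_n\to0$ in $L^{6/5}_\loc(\omega)$. Pair \eqref{b3} with $\zeta^2(V_n-V)$, where $\zeta\in C_c^\infty(\omega;\R)$. The monotonicity of $f$ gives
\[
\langle f(V_n),\zeta^2(V_n-V)\rangle\ge\langle f(V),\zeta^2(V_n-V)\rangle\to0,
\]
and we deduce $\int\zeta^2|\nabla(V_n-V)|^2\to0$. Thus $V_n\to V$ in $H^1_\loc(\omega)$, hence in $L^6_\loc(\omega)$. It follows that $R$, $K$ and $p$ vanish in $\omega$, as claimed.

\step{Step 4. The limit is zero.}
Suppose that $\Sigma\ne\emptyset$. The function $\varphi=\phi_*-|x|^2/4$ tends to $-\infty$ at infinity, so it attains its maximum over $\Sigma$ at some $x_0$. Since $\nabla^2\varphi(x_0)\ge I/2$, Taylor's formula gives
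\[
\nabla\varphi(x_0)\cdot(x-x_0)\le-|x-x_0|^2/8\qquad\text{for }x\in\Sigma\text{ near }x_0.
\]
Proposition \ref{uc} applies with $\nu$ in the direction of $\nabla\varphi(x_0)$. If this gradient is zero, then $x_0$ is isolated in $\Sigma$ and any $\nu$ will do. We get $x_0\notin\Sigma$, which is absurd.

Therefore $R=0$, $F=0$ and $\Lambda V+\lambda f(V)=0$. By \eqref{b1}, $e^{-|x|}(|\nabla V|^2+|V|^2)$ is integrable. Test the equation with $e^{-|x|}V$ times a cutoff, and let the cutoff tend to $1$:
\[
\int e^{-|x|}(|\nabla V|^2+|V|^2)\le\int e^{-|x|}|V||\nabla V|\le\frac12\int e^{-|x|}(|\nabla V|^2+|V|^2).
\]
So $V=0$. This contradicts $\int_{B(0,1)}(|V|^2+R^2)=1$, which follows from \eqref{b1}.
\end{proof}

\section{Exponential stabilizability: Proof of Theorem \ref{main}}\label{s4}

Write $E(t)=E(u(t))$. Since the systems are autonomous, it suffices to find $T>0$, $C>0$ and $\vartheta<1$ such that every solution satisfies $\sup_{t\ge0}E(t)\le CE(0)$ and $E(T)\le\vartheta E(0)$. The constants below do not depend on $T\ge1$.

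\subsection{The feedback \eqref{fb1}}
Let $z=\Lambda^{-1}(a\partial_tu)$, so that $g=az$ and $E'=-\|z\|_{H^1}^2$ by \eqref{diss1}. Keep the notation $V,w,P$ of Section \ref{s3}, and set
\[
\mathcal E=\int[e(u)]\ge2E(T),\qquad\mathcal D=[\|z\|_{H^1}^2]=\frac{E(0)-E(T)}T .
\]
We have $\|aw(t)\|_{H^{-1}}\le\int_0^T\|a\partial_tu\|_{H^{-1}}$ and $\|aw\|_2^2\le\|aw\|_{H^{-1}}\|aw\|_{H^1}$. Hence
\begin{equation}\label{poinc}
[\|aw\|_2^2]\le CT\,[\|a\partial_tu\|_{H^{-1}}^2]^{1/2}\,[\|u\|_{H^1}^2]^{1/2}.
\end{equation}
Pair the equation $\Lambda u+f(u)=i\partial_tu-az$ with $a^2w$ and average in time. The term $\Lambda V$ drops out because $[w]=0$. By convexity, $[\re(f(u)\bar w)]\ge P/6$. Therefore
\begin{align*}
\int a^2\big([e(u)]-e(V)\big)&\le C\big(\mathcal D^{1/2}+[\|aw\|_2^2]^{1/2}\big)\mathcal E^{1/2}\\
&\le C\mathcal D^{1/2}\mathcal E^{1/2}+C(T^2\mathcal D)^{1/4}\mathcal E^{3/4}\le\eps\mathcal E+C_\eps T^2\mathcal D .
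\end{align*}
Insert this and $[\|g\|_2^2]\le C\mathcal D$ in Theorem \ref{obs}, and choose $\eps$ small. We obtain
\[
E(T)\le C_1T\big(E(0)-E(T)\big)+\frac{C_1}TE(0),
\]
where $C_1\ge1$ depends only on $a$. For $T=2C_1$, this gives $E(T)\le\vartheta E(0)$ with $\vartheta=(C_1T+\frac12)/(C_1T+1)<1$.

\subsection{The feedback \eqref{fb2}}
Here the energy need not decrease. Let $J(T)=\int_0^TE\,dt$. By \eqref{diss2}, $\int_0^\infty\|au\|_2^2dt\le E(0)$, and for every $T\ge0$
\begin{equation}\label{phys}
E(T)+\int_0^T\!\!\int a^2e(u)\le E(0)+CE(0)^{1/2}J(T)^{1/2}.
\end{equation}
For $T\ge1$, Theorem \ref{obs} and \eqref{phys} give
\[
J(T)\le C\Big(\int_0^T\!\!\int a^2e(u)+E(0)+E(T)\Big)\le CE(0)+CE(0)^{1/2}J(T)^{1/2}.
\]
So $J(\infty)\le CE(0)$, and \eqref{phys} yields $\sup_tE(t)\le CE(0)$. Restarting at time $s$, we get $E(T)\le CE(s)$ for $s\le T$. Thus $TE(T)\le CJ(T)\le CE(0)$, and it remains to take $T$ large. \qed

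\section{Necessity of geometric control: Proof of Theorem \ref{nec}}\label{s5}

Fix $T>0$. Write $x=(x',x_3)$ and $\Lambda'=1-\Delta_{x'}$. For a large integer $n$, set
\[
N=n^{16},\qquad M=n^9,\qquad\ell=n^{12},\qquad\kappa=n^2 .
\]
Since geometric control fails, after a rigid motion depending on $n$ we have $|a(0,x_3)|\le1/n$ for $|x_3|\le N^2$. All constants depend on $a$ only through bounds on $a$ and its derivatives, so they are independent of $n$.

\step{Step 1. A norm insensitive to oscillations.}
For $v\in H^2(\R^3)$, let $\|v\|_*$ be the infimum of $\sum_j\|v_j\|_{H^2}$ over all finite decompositions $v=\sum_je^{i\xi_jx_3}v_j$ with $\xi_j\in\R$. This norm is invariant under conjugation, under multiplication by $e^{i\xi x_3}$ and under $e^{-it\Lambda}$. Moreover,
\begin{gather*}
\|v\|_2+\|v\|_\infty\le C\|v\|_*\le C\|v\|_{H^2},\\
\|vw\|_*\le C\|v\|_*\|w\|_*,\qquad\|mv\|_*\le C\|m\|_{W^{2,\infty}}\|v\|_* .
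\end{gather*}

Let $\mathcal L=i\partial_t-\Lambda+ia^2$ and $\mathcal R=(\Lambda+ia^2)^{-1}$. Both closed-loop systems have the form
\begin{equation}\label{form}
\mathcal Lu=f(u)+A_1u+A_2f(u).
\end{equation}
For \eqref{fb2}, $A_1=A_2=0$. For \eqref{fb1}, formula \eqref{zdef} and the identity $a\Lambda=(\Lambda+ia^2)a+[\Delta,a]-ia^3$ give
\[
A_1=-ia\mathcal R([\Delta,a]-ia^3),\qquad A_2=-ia\mathcal Ra .
\]
The operator $\mathcal R=\Lambda^{-1}-i\mathcal Ra^2\Lambda^{-1}$ maps $H^{-2}$ to $L^2$, and $[\partial_j,\mathcal R]=-i\mathcal R(\partial_ja^2)\mathcal R$. So $A_1$, $A_2$ and their iterated commutators with the $\partial_j$ are bounded from $H^{-1}$ to $L^2$. Taking these commutators commutes with conjugation by $e^{i\xi x_3}$, and $\|e^{i\xi x_3}v\|_{H^{-1}}\le C|\xi|^{-1}\|v\|_{H^1}$. It follows that $A_1$ and $A_2$ are bounded on $H^2$, and that
\begin{equation}\label{Aj}
\|A_jv\|_*\le C\|v\|_*,\qquad\|A_j(e^{i\xi x_3}v)\|_*\le C|\xi|^{-1}\|v\|_{H^3}.
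\end{equation}

\step{Step 2. The beam.}
Let $\Psi$ be an $L^2$-normalized ground state of $-\Delta_{x'}+3|x'|^4$ on $\R^2$. It is a Schwartz function. Let $\zeta\in C_c^\infty(\R^2)$ equal $1$ on the unit disc. For a small fixed $\rho>0$, put
\[
W_0=\rho^{-1}\Psi(x'/\rho),\qquad\Phi=\rho^{-3/2}(x_1+ix_2)\zeta(x').
\]
From now on constants may depend on $\rho$ and $T$, except for $C_1$. Define $W(x)$ by
\[
2iN\partial_3W=(\Lambda'+3|\Phi|^4-ia^2)W,\qquad W|_{x_3=0}=W_0 .
\]
This is a linear Schr\"odinger equation in the time variable $x_3/(2N)$, and its forward flow is an $L^2$ contraction. For $|x_3|\le(2T+1)N$ we have $W=O(1)$ and $\partial_3^jW=O(1/N)$ for $j\ge1$, in every $H^k(\R^2)$.

The function $W_0$ is an eigenfunction of $\Lambda'+3\rho^{-6}|x'|^4$, and $|\Phi|^4=\rho^{-6}|x'|^4$ for $|x'|\le1$. Also $a^2\le2n^{-2}+2\|\nabla a\|_\infty^2|x'|^2$ for $|x_3|\le N^2$. Duhamel's formula and the rapid decay of $\Psi$ give
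\begin{equation}\label{trap}
\|W(\cdot,2NT)\|_{L^2(\R^2)}\ge1-C_1T(\rho^2+n^{-2}),
\end{equation}
with $C_1$ independent of $\rho$ and $n$. Choose $\beta\in C_c^\infty(-1,1)$ with $\|\beta\|_2=1$, and set
\[
Z(t,x)=\kappa\,\ell^{-1/2}\beta\Big(\frac{x_3-2Nt}\ell\Big)W(x),\qquad0\le t\le T.
\]
Then $i(\partial_t+2N\partial_3)Z=(\Lambda'+3|\Phi|^4-ia^2)Z$. In $\R^3$ we have, for every $k$,
\[
\|Z\|_{H^k}\le C\kappa,\qquad\|Z\|_{W^{k,\infty}}\le C\kappa\ell^{-1/2},\qquad\|\partial_3Z\|_{H^k}\le C\kappa/\ell .
\]

\step{Step 3. The guide.}
We construct a slower wave that is close to $\Phi$ wherever the beam is. Let $\chi\in C_c^\infty(\R)$ equal $1$ on $[-1,2T+1]$. For $s\in\R$, define $\mathcal Y(x;s)$ by
\[
2iM\partial_3\mathcal Y=\Lambda'\mathcal Y+f(\mathcal Y)-ia^2\mathcal Y,\qquad\mathcal Y|_{x_3=s}=\chi(s/N)\Phi .
\]
In the variable $\sigma=(x_3-s)/(2M)$, this is the defocusing quintic equation on $\R^2$ with a smooth bounded potential. It is $H^1$-subcritical, and its energy satisfies $|dE/d\sigma|\le CE$. The local theory \cite{Caz} therefore bounds $\mathcal Y$ in $L^4_\sigma W^{1,4}\subset L^4_\sigma L^\infty$ on bounded intervals. By $\|f(\mathcal Y)\|_{H^k}\le C\|\mathcal Y\|_\infty^4\|\mathcal Y\|_{H^k}$ and Gronwall's lemma, $\mathcal Y$ is bounded there in every $H^k(\R^2)$, uniformly in $n$ and $s$.

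In the same spaces, and for bounded $\sigma$,
\begin{equation}\label{slow}
\partial_3^l\partial_s^j\mathcal Y=O(1/M)\qquad\text{if }l+j\ge1 .
\end{equation}
This follows by induction on $j$. Once $\mathcal Y,\dots,\partial_s^j\mathcal Y$ are bounded, differentiating the equation gives \eqref{slow} for this $j$ and all $l\ge1$. Next, on $x_3=s$ we have $(\partial_3+\partial_s)^{j+1}\mathcal Y=O(1/N)$, so $\partial_s^{j+1}\mathcal Y=O(1/M)$ there. Finally, $\partial_s^{j+1}\mathcal Y$ solves the linearized equation in $\sigma$ with a source $O(M^{-2})$, and Gronwall's lemma propagates the bound.

For $0\le t\le T$, set
\[
Y(t,x)=\mathcal Y(x;s),\qquad s=\frac N{N-M}(x_3-2Mt).
\]
Then $i(\partial_t+2M\partial_3)Y=\Lambda'Y+f(Y)-ia^2Y$. Observe that
\[
x_3-s=\frac MN(2Nt-s),\qquad x_3-2Nt=\Big(1-\frac MN\Big)(s-2Nt).
\]
On the support of $Y$ we have $|s|\le CN$, so $\sigma$ is bounded and $|x_3|\le CN$. Hence, in $\R^3$,
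\[
\|Y\|_{W^{k,\infty}}+\|\partial_tY\|_{W^{k,\infty}}\le C,\qquad\|Y\|_{H^k}\le CN^{1/2},\qquad\|\partial_3Y\|_{H^k}\le CN^{1/2}/M .
\]
On the support of $Z$ we have $s-2Nt=O(\ell)$, so $\chi(s/N)=1$ and $\sigma=O(\ell/N)$. Since $1/M\le\ell/N$, \eqref{slow} gives
\[
\|(|Y|^4-|\Phi|^4)Z\|_{H^2}\le C\kappa\ell/N .
\]

\step{Step 4. Approximate solution.}
Let $\varphi_c=cx_3-c^2t$ and $\tilde\varphi=2\varphi_M-\varphi_N$. Define
\begin{align*}
U&=e^{i\varphi_M}Y+e^{i\varphi_N}Z-(N-M)^{-2}e^{i\tilde\varphi}|Y|^2Y^2\bar Z,\\
\mathcal F&=e^{i\varphi_M}f(Y)+3e^{i\varphi_N}|Y|^4Z+2e^{i\tilde\varphi}|Y|^2Y^2\bar Z .
\end{align*}
A direct computation gives
\begin{align*}
\mathcal L(e^{i\varphi_c}h)&=e^{i\varphi_c}(\mathcal L+2ic\partial_3)h,\\
\mathcal L(e^{i\tilde\varphi}h)&=e^{i\tilde\varphi}\big(\mathcal L+2i(2M-N)\partial_3-2(N-M)^2\big)h .
\end{align*}
Up to oscillating factors, $\mathcal LU-\mathcal F$ is therefore the sum of $\partial_3^2Y$, $\partial_3^2Z$, $3(|\Phi|^4-|Y|^4)Z$ and a term of size $O(\kappa/N)$ in $H^2$. Also, $\mathcal F$ consists of the terms of order $0$ and $1$ in $Z$ in the expansion of $f(e^{i\varphi_M}Y+e^{i\varphi_N}Z)$. Steps 2 and 3 and \eqref{Aj} now yield
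\begin{gather*}
\|\mathcal LU-\mathcal F\|_*\le C\Big(\frac{N^{1/2}}M+\frac\kappa\ell+\frac{\kappa\ell}N\Big),\qquad
\|f(U)-\mathcal F\|_*\le C\Big(\frac{\kappa^2}{\ell^{1/2}}+\frac\kappa{N^2}\Big),\\
\|A_1U\|_*+\|A_2\mathcal F\|_*\le C\frac{N^{1/2}}M .
\end{gather*}
All these quantities are $O(1/n)$. So $U$ solves \eqref{form} up to an error $O(1/n)$ in $\|\cdot\|_*$.

\step{Step 5. Conclusion.}
Let $u$ solve \eqref{form} with $u(0)=U(0)$. The equation is locally well posed in the algebra $H^2$, and an $H^2$ solution continues as long as its $L^\infty$ norm stays bounded. By uniqueness, it is the solution of Proposition \ref{gwp}. For $v=u-U$, Duhamel's formula and Step 1 give
\[
\|v(t)\|_*\le\frac Cn+C\int_0^t\big(\|v\|_*+\|v\|_*^5\big)\,dt' .
\]
By Gronwall's lemma and continuity, for large $n$ the solution stays in $H^2$ on $[0,T]$, and $\|v(t)\|_2\le C/n$ there.

Uniformly on $[0,T]$, we have $\|Z(t)\|_2=\kappa\big(\|W(\cdot,2Nt)\|_{L^2(\R^2)}+o(1)\big)$ and
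\[
\|\partial_3U-iNe^{i\varphi_N}Z\|_2+\|\nabla_{x'}U\|_2+\|U\|_2+\|U\|_6^3\le CMN^{1/2}=CN\kappa/n .
\]
Hence $E(u(0))=\frac12N^2\kappa^2(1+o(1))$. Assume $C_1T\rho^2<1/2$. At time $T$, test $\partial_3u$ against $ie^{i\varphi_N}Z/\|Z\|_2$. After an integration by parts, the contribution of $v$ is $O(N/n)$. So $\|\partial_3u(T)\|_2\ge N\|Z(T)\|_2-o(N\kappa)$, and \eqref{trap} gives
\[
\liminf_{n\to\infty}\frac{E(u(T))}{E(u(0))}\ge(1-C_1T\rho^2)^2 .
\]
Since $\rho$ is arbitrarily small, the theorem follows. \qed

\section{Bounded data and control: Proofs of Theorem \ref{semi} and Corollary \ref{control}}\label{s6}

Both proofs pass through the following linear property: there are $T_*,C>0$ such that
\begin{equation}\label{lin}
\|v_0\|_{H^1}\le C\|a\Lambda v\|_{L^2(0,T_*;H^{-1})}\qquad\text{for all }v_0\in H^1,\quad v(t)=e^{-it\Lambda}v_0 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{semi}]
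Clearly (ii) implies (iii). We prove the other implications in four steps.

\step{Step 1. (i) implies \eqref{lin}.}
If $T$ is a multiple of $T_0$, then (i) gives $\|v_0\|_2^2\le C[\|av\|_2^2]$, with $C$ independent of $T$. Since $\Lambda\ge1$, we have $\|[v]\|_2\le2\|v_0\|_2/T$. Fix $T=T_*$ large, and let $d=\|a\Lambda v\|_{L^2(0,T_*;H^{-1})}$. Inequality \eqref{poinc}, whose proof does not use the equation, gives
\[
\|v_0\|_2^2\le C[\|a(v-[v])\|_2^2]\le Cd\,\|v_0\|_{H^1}.
\]
Applying (i) to $v_0$ and $\nabla v_0$, we also find
\[
\|v_0\|_{H^1}^2\le C\int_0^{T_*}|\langle a\Lambda v,av\rangle|\,dt+C\|v_0\|_2\|v_0\|_{H^1}\le C(d+\|v_0\|_2)\|v_0\|_{H^1}.
\]
These two inequalities imply \eqref{lin}.

\step{Step 2. \eqref{lin} implies (ii).}
Let $u$ solve \eqref{nls} and \eqref{fb1}, and let $z=\Lambda^{-1}(a\partial_tu)$. Let $I=[t_0,t_0+T_*]$, and let $v$ be the linear solution with $v(t_0)=u(t_0)$. By \eqref{str} and \eqref{nl},
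\[
\|u-v\|_{\X(I)}\le C\big(\|z\|_{L^2(I;H^1)}+\|u\|_{\Z(I)}^5\big).
\]
By \eqref{zdef}, $a\Lambda u=i(\Lambda+ia^2)z-af(u)$. Together with \eqref{lin} and $\|v\|_{\Z(I)}\le C\|u(t_0)\|_{H^1}$, this gives
\[
\|u(t_0)\|_{H^1}+\|u\|_{\Z(I)}\le C\big(\|z\|_{L^2(I;H^1)}+\|u\|_{\Z(I)}^5\big).
\]
So there is $\sigma>0$, depending only on $a$, such that
\begin{equation}\label{small}
\|u\|_{\Z(I)}\le\sigma\quad\Longrightarrow\quad\|u(t_0)\|_{H^1}\le C\|z\|_{L^2(I;H^1)} .
\end{equation}

Suppose $E(u_0)\le E_0$, and take $\delta$ and $A$ from Lemma \ref{pert}. Let $T=kT_*$, with an integer $k\ge(A/\sigma)^{10}$. We claim that
\[
E(u(T))\le C(E_0)\|z\|_{L^2(0,T;H^1)}^2=C(E_0)\big(E(u_0)-E(u(T))\big).
\]
If $\|az\|_{L^1(0,T;H^1)}>\delta$, then $\|z\|_{L^2(0,T;H^1)}^2\ge c\delta^2/T$, and the claim follows from $E(u(T))\le E_0$. Otherwise $\|u\|_{\Z([0,T])}\le A$, so \eqref{small} applies on one of the $k$ consecutive intervals of length $T_*$. The claim then follows from $E(u(T))\le E(u(t_0))\le C(E_0)\|u(t_0)\|_{H^1}^2$.

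Iterating the claim gives \eqref{decay} with constants depending on $E_0$. After a time depending only on $E_0$, the energy is at most $1$. So the rate obtained for $E_0=1$ serves for every $E_0$.

\step{Step 3. (iii) implies \eqref{lin}.}
This step uses only $a\in W^{1,\infty}$. Fix $T_*$ such that $E(u(T_*))\le E(u_0)/2$ for small data, and take $u_0=\eps v_0$. Then
\[
\tfrac14\eps^2\|v_0\|_{H^1}^2\le\|z\|_{L^2(0,T_*;H^1)}^2\le E(u_0)=O(\eps^2).
\]
By \eqref{str}, \eqref{nl} and continuity, $\|u\|_{\X([0,T_*])}=O(\eps)$. Duhamel's formula and \eqref{zdef} then give
\[
\|z(t)\|_{H^1}\le\eps\|a\Lambda v(t)\|_{H^{-1}}+C\int_0^t\|z\|_{H^1}+O(\eps^5),
\]
with $C$ depending only on $a$. Apply Gronwall's lemma, divide by $\eps$ and let $\eps\to0$ to get \eqref{lin}.

\step{Step 4. \eqref{lin} implies (i).}
With $w=e^{it\Delta}\psi$, \eqref{lin} says that $\|\psi\|_{H^{-1}}\le C\|aw\|_{L^2H^{-1}}$. For $\psi\in L^2$, apply this also to $\nabla\psi$, and write $a\nabla w=\nabla(aw)-w\nabla a$. We obtain
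\[
\|\psi\|_2\le\|\psi\|_{H^{-1}}+\|\nabla\psi\|_{H^{-1}}\le C\|aw\|_{L^2L^2}+C\|\psi\|_{H^{-1}}\le C\|aw\|_{L^2L^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{control}]
We combine stabilization and local control, as in \cite{DGL,LBM}. Theorem \ref{main} and Step 3 above give \eqref{lin}. By duality, the operator
\[
\mathcal Ch=-i\int_0^{T_*}e^{-i(T_*-t)\Lambda}ah(t)\,dt
\]
maps $L^2(0,T_*;H^1)$ onto $H^1$, so it has a bounded right inverse. For small $h$, the solution of \eqref{nls} with $g=ah$ and $u(0)=0$ satisfies $u(T_*)=\mathcal Ch+\mathcal N(h)$, where $\mathcal N(0)=0$. By \eqref{str} and \eqref{nl}, $\mathcal N$ has Lipschitz constant $O(\rho^4)$ on the ball of radius $\rho$. The contraction principle shows that every small state can be reached from $0$ in time $T_*$. By the symmetry $(u,h)(t)\mapsto(\bar u,\bar h)(T_*-t)$, every small state can also be steered to $0$.

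By Theorem \ref{main}, the control $h=z$ of \eqref{fb1} brings $u_0$ to a small state in time $C\log(2+E(u_0))$. We then steer it to $0$. Doing the same for $\bar u_1$ and using the symmetry gives a trajectory from $0$ to $u_1$. We join the two trajectories by resting at $0$.
\end{proof}

\appendix
\section{The Cauchy problem for large data}\label{app}

\subsection{Estimates and identities}
For an interval $I$, let $\Z(I)=L^{10}(I;W^{1,30/13})$, which embeds in $L^{10}(I\times\R^3)$. Let $\X(I)$ be the space of functions in $\Z(I)$ that are bounded and continuous with values in $H^1$. If $i\partial_tu-\Lambda u=g_1+g_2$ on $I\ni t_0$, the Strichartz estimates \cite{KT} state that
\begin{equation}\label{str}
\|u\|_{\X(I)}+\|u\|_{L^2W^{1,6}}\le C\big(\|u(t_0)\|_{H^1}+\|g_1\|_{L^2W^{1,6/5}}+\|g_2\|_{L^1H^1}\big).
\end{equation}
H\"older's inequality gives
\begin{equation}\label{nl}
\|f(u)-f(v)\|_{L^2W^{1,6/5}\cap L^2L^2}\le C\big(\|u\|_{\Z(I)}+\|v\|_{\Z(I)}\big)^4\|u-v\|_{\Z(I)} .
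\end{equation}
The constants do not depend on $I$.

\begin{lemma}\label{ident}
Let $I$ be compact and let $u\in\X(I)$ solve \eqref{nls} with $g\in L^1(I;H^1)$. Then, in integrated form,
\[
\frac d{dt}\|u\|_2^2=2\langle u,-ig\rangle,\qquad\frac d{dt}E(u)=\langle\Lambda u+f(u),-ig\rangle,
\]
and, for every real vector field $q\in W^{3,\infty}$,
\begin{equation}\label{momentum}
\frac d{dt}\im\int\bar u\,q\cdot\nabla u=Q_q(u)+\frac23\int(\dv q)|u|^6+\langle A_qu,g\rangle .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Pi_j$ be a smooth Fourier cutoff to frequencies at most $j$, and let $u_j=\Pi_ju$. The derivative of $\im\int\bar u_j\,q\cdot\nabla u_j$ is
\[
\langle A_qu_j,i\partial_tu_j\rangle=Q_q(u_j)+\langle A_qu_j,\Pi_j(f(u)+g)\rangle .
\]
Since $f(u)+g\in L^1L^2$, we can let $j\to\infty$ and use \eqref{ibp}. The mass identity is obtained in the same way. Finally,
\[
\frac d{dt}E(u_j)=\big\langle\Lambda u_j+f(u_j),-i\big(\Pi_jf(u)-f(u_j)+\Pi_jg\big)\big\rangle .
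\]
By \eqref{nl}, $\Pi_jf(u)-f(u_j)\to0$ in $L^2W^{1,6/5}\cap L^2L^2$. Since $u_j$ is bounded in $L^2W^{1,6}$ and $f(u_j)$ is bounded in $L^2L^2$, the energy identity follows.
\end{proof}

\begin{lemma}\label{pert}
For every $E_0>0$ there are $\delta,A>0$ with the following property. If $u\in\X(I)$ solves \eqref{nls} on $I=[t_0,t_1]$, with $E(u(t_0))\le E_0$ and $\|g\|_{L^1(I;H^1)}\le\delta$, then $\|u\|_{\X(I)}\le A$.
\end{lemma}

\begin{proof}
Colliander, Keel, Staffilani, Takaoka and Tao \cite[Theorem 1.1 and Section 3]{CKSTT} proved that every $H^1$ datum generates a global solution of $i\partial_tw+\Delta w=f(w)$, whose $H^1$ Strichartz norms on $\R$ are bounded in terms of the $H^1$ norm of the datum. Multiplying by a phase $e^{-it}$, we get a solution $v$ of \eqref{nls} with $g=0$, $v(t_0)=u(t_0)$ and $\|v\|_{\X(\R)}\le C(E_0)$.

Split $I$ into at most $C(E_0)$ intervals $I_j=[s_j,s_{j+1}]$ on which $\|v\|_{\Z(I_j)}$ is below a small absolute constant. By \eqref{str} and \eqref{nl},
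\[
\|u-v\|_{\X([s_j,t])}\le C\big(\|(u-v)(s_j)\|_{H^1}+\delta+\|u-v\|_{\Z([s_j,t])}^5\big),\qquad t\in I_j .
\]
For $\delta$ small in terms of $E_0$, continuity and induction on $j$ give $\|u-v\|_{\X(I)}\le1$.
\end{proof}

\subsection{Global existence}

\begin{proposition}\label{gwp}
Let $a\in W^{1,\infty}(\R^3;\R)$ and $u_0\in H^1$. Problem \eqref{nls}, with feedback \eqref{fb1} or \eqref{fb2}, has a unique solution that lies in $\X([0,T])\cap C^1([0,T];H^{-1})$ for every $T>0$. For \eqref{fb1},
\begin{equation}\label{diss1}
\frac d{dt}E(u)=-\|a\partial_tu\|_{H^{-1}}^2 .
\end{equation}
For \eqref{fb2},
\begin{equation}\label{diss2}
\frac d{dt}\|u\|_2^2=-2\|au\|_2^2,\qquad\frac d{dt}E(u)=-\int a^2e(u)-2\re\int a\bar u\,\nabla a\cdot\nabla u .
\end{equation}
\end{proposition}

\begin{proof}
By the Lax--Milgram lemma, $\Lambda+ia^2:H^1\to H^{-1}$ has an inverse of norm at most $1$. Put $z=\Lambda^{-1}(a\partial_tu)$ and eliminate $\partial_tu$ with \eqref{nls}. The feedback \eqref{fb1} is then equivalent to $g=az$, with
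\begin{equation}\label{zdef}
z=-i(\Lambda+ia^2)^{-1}a\big(\Lambda u+f(u)\big).
\end{equation}
Since $L^{6/5}\subset H^{-1}$, both feedbacks have the form $g=G(u)$, where $G:H^1\to H^1$ is Lipschitz on bounded sets.

Let $\sigma$ be a small absolute constant. Choose $I=[0,t_1]$ so short that $\|e^{-it\Lambda}u_0\|_{\Z(I)}\le\sigma$. By \eqref{str} and \eqref{nl}, after shrinking $I$, the Duhamel map is a contraction of
\[
\{u\in\X(I):\ \|u\|_{L^\infty H^1}\le\|u_0\|_{H^1}+1,\ \|u\|_{\Z(I)}\le2\sigma\}.
\]
The same estimates on short intervals give uniqueness.

Lemma \ref{ident} gives \eqref{diss2}. For \eqref{fb1} it gives $E'=\langle i\partial_tu-g,-ig\rangle=-\langle a\partial_tu,z\rangle$, which is \eqref{diss1}. In both cases $E'\le CE$.

Suppose that the maximal time $T^*$ is finite. Then $E(u)$ and $\|G(u)\|_{H^1}$ are bounded on $[0,T^*)$. For $t_0$ close to $T^*$, Lemma \ref{pert} therefore bounds $u$ in $\X([t_0,T^*))$. By \eqref{str}, \eqref{nl} and Duhamel's formula, $u(t)$ converges in $H^1$ as $t\to T^*$. The solution can then be continued, a contradiction.
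\end{proof}

\end{document}
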